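# Lifting Fast-Converging Belief Propagation Without Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted belief propagation (BP) saves work by merging ground atoms that behave identically, and evidence often leaves few such atoms. We show that BP can avoid grounding even when nothing can be merged. Consider a fixed Markov logic network of clauses with finite positive weights, and arbitrary evidence. Let $N$ be the number of constants, true atoms and unknown atoms. Suppose that BP, run with $O(\log N)$ bits of precision, converges geometrically with halving time $o(\log N)$, however it rounds. Then the beliefs of an entire run can be computed, at that precision, from $N^{o(1)}$ queries that count groundings in an ordinary database. For transitivity, or a chain rule of any fixed length, the cost is essentially that of matrix multiplication. The threshold is sharp under the Strong Exponential Time Hypothesis. In the somewhat larger class of models that our theorem covers, there are models with near-linear-time counting for which halving time $O(\log N)$ forces essentially the cost of grounding. For arbitrary quantifier-free formulas with finite weights, we prove a similar upper bound for sufficiently damped BP with halving time $o(\sqrt{\log N})$. We also evaluate the Bethe free energy and its gradient with polylogarithmically many queries, with no convergence assumption.

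## Introduction

A database system can count the groundings of a rule without listing them, and it needs no symmetry in the data to do so. Belief propagation on a probabilistic version of the same rule keeps separate messages for every grounding. A transitivity rule over $n$ objects has $n^3$ groundings, and longer rules have many more. This paper asks when BP can be made as cheap as counting.

Singla and Domingos (2008), following Jaimovich *et al.* (2007), reduced the cost of BP by grouping atoms and clauses that exchange equal messages. Kersting *et al.* (2009) extended the method to arbitrary factor graphs. The savings depend on how much symmetry survives the evidence. On Singla and Domingos's synthetic domain the number of features fell by four orders of magnitude, but on their two real datasets it fell by factors of about 7 and 2.5. Later work recovers symmetry by approximating the evidence (Van den Broeck & Darwiche 2013) or by merging atoms that are only similar (Singla, Nath, & Domingos 2014), at some cost in accuracy.

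The work closest to ours uses counting instead of symmetry. Venugopal, Sarkhel and Gogate (2015) do this for Gibbs sampling and local search, and Xu *et al.* (2024) for mean field. Those algorithms keep one value per atom, and their updates are already sums of products of these values. BP has neither property. Its state lives on the ground formulas, and each message is a nonlinear function of the earlier ones. Approximate message passing (Donoho, Maleki, & Montanari 2009) removes this state by a low-order expansion, which requires weak interactions.

We remove it for clauses of any fixed positive weight. The messages of a ground formula are a single analytic function of the belief histories of its atoms. On geometrically converging histories this function is, to high precision, a short sum of products. The number of products is controlled by a count of integer partitions, and so is subexponential in the number of bits. Each product can then be summed over all groundings by counting.

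For halving time $\tau$ and precision $b\ge\log_2N$ bits, this gives an algorithm that uses $2^{O(\tau+\sqrt{\tau b})}$ count queries (Theorem 1). It applies to a class of models that includes all positive-weight clauses. Conversely, for a clause with distinct predicates, counting reduces to BP (Proposition 1). When $b=O(\log N)$ our bound is $N^{o(1)}$ for $\tau=o(\log N)$, and under the Strong Exponential Time Hypothesis this range cannot be extended to $O(\log N)$ (Theorem 2). Theorem 3 treats the remaining finite-weight models. All of these results concern the output of BP, which may differ from the true marginals.

Several ingredients are borrowed. Summing a kernel through separable expansions is the idea of the fast multipole method (Greengard & Rokhlin 1987). Alman and Song (2023) paired it with a matching conditional lower bound for attention. Weighted truncation of Taylor series in many variables is known in approximation theory (Cohen, DeVore, & Schwab 2011; Griebel & Oettershagen 2016). Our derivative estimates are of the kind used by Mooij and Kappen (2007). Welling and Teh (2001) wrote the Bethe free energy of pairwise models in terms of node beliefs alone.

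## Background

### Markov Logic

A Markov logic network (MLN) $\mathbf M$ is a finite set of weighted formulas (Richardson & Domingos 2006). Here formulas have no quantifiers or function symbols, variables may be typed, and weights are finite and rational. A formula $F$ of weight $w$ with $k$ atom occurrences defines a factor $\psi:\{0,1\}^k\to\{1,e^w\}$, equal to $e^w$ where $F$ is true. The ground network has one copy of $\psi$ for each grounding $f$ of $F$ over a set of constants $\mathbf C$. We write $a(f,i)$ for the atom in position $i$ of $f$. As in Singla and Domingos (2008), each occurrence has its own edge.

The evidence $\mathbf E$ lists the true atoms and the unknown atoms, and unlisted atoms are false. An unknown atom $a$ may carry its own soft evidence, a prior log-odds $\lambda_a$ that is zero by default. Let $N\ge2$ be the number of constants plus listed atoms. Priors are rationals with $O(\log N)$ bits.

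Unless we say otherwise, $\mathbf M$ is fixed and hidden constants depend on it. The ground network then has $N^{O(1)}$ edges. We write $W\ge1$ for a bound on the absolute weights. Norms are maximum norms or the operator norms they induce.

### Belief Propagation

We use log-odds. Let $u_{f,i}$ be the message from $f$ to $a(f,i)$. An unknown atom has log-odds and belief

$$h_a=\lambda_a+\sum_{(f,i):\,a(f,i)=a}u_{f,i},\qquad p_a=\frac1{1+e^{-h_a}}.\tag{1}$$

An evidence atom has $p_a\in\{0,1\}$ at all times.

Consider one factor, with beliefs $p\in[0,1]^k$ at its atoms and outgoing messages $u\in\mathbb R^k$. Its incoming messages are the distributions given by

$$q_j(1)=\frac{p_je^{-u_j}}{p_je^{-u_j}+1-p_j},\qquad q_j(0)=1-q_j(1),$$

and its next outgoing messages are

$$\Gamma_i(p,u)=\ln\frac{\sum_{x:x_i=1}\psi(x)\prod_{j\ne i}q_j(x_j)}{\sum_{x:x_i=0}\psi(x)\prod_{j\ne i}q_j(x_j)}.\tag{2}$$

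Note that $|\Gamma_i|\le W$. BP with the flooding schedule starts from $u^0=0$ and sets $u_f^{t+1}=\Gamma(p^t_f,u^t_f)$ for every $f$. Here $p^t_f$ collects the beliefs of the atoms of $f$, computed from $u^t$ by (1).

An *$\varepsilon$-run* is any sequence of messages with $u^0=0$ and $\|u_f^{t+1}-\Gamma(p^t_f,u^t_f)\|\le\varepsilon$ for all $f$ and $t$. Thus ground BP with $b$ bits of precision produces a $2^{-b}$-run.

## Lifted Belief Propagation Without Symmetry

Three definitions describe the counting operation, the models and the convergence condition.

**Definition 1** A *count query* for $F$ assigns to each position $j$ either a set $S_j$ of listed atoms or a wildcard, which stands for the set of all atoms. If $F$ is a clause, wildcards may occur only at positive literals. For each non-wildcard position $i$ and each $a\in S_i$, the query returns the number of groundings $f$ with $a(f,i)=a$ and $a(f,j)\in S_j$ for all $j$.

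This is a relational join followed by a grouped count. It involves no weights or probabilities.

**Definition 2** Let $\rho(F)$ be the supremum of $\|\partial_u\Gamma(p,u)\|$ over $p\in[0,1]^k$ and $u\in\mathbb R^k$. A weighted formula is *forgetful* if $\rho(F)<1$. An MLN is forgetful if all its formulas are.

This is a property of one factor with its beliefs held fixed. It places no bound on degrees, and does not imply that BP converges or has a unique fixed point.

**Lemma 1** A clause of weight $w>0$ has $\rho\le1-e^{-w}$. Every formula has $\rho\le(k-1)\tanh(|w|/2)$. Hence positive-weight clauses, formulas with at most two atom occurrences, and formulas of small enough absolute weight are forgetful.

*Proof.* For a clause, let $\theta=1-e^{-w}$, let $z_j$ be the probability under $q_j$ that literal $j$ is false, and let $Q=\prod_{j\ne i}z_j$. Then $\Gamma_i=\pm\ln(1-\theta Q)$. Since $\sum_{j\ne i}Q(1-z_j)\le1-Q$,

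$$\sum_j\Big|\frac{\partial\Gamma_i}{\partial u_j}\Big|=\frac{\theta\sum_{j\ne i}Q(1-z_j)}{1-\theta Q}\le\frac{\theta(1-Q)}{1-\theta Q}\le\theta .$$

In general, $\Gamma_i$ does not depend on $u_i$, and for $j\ne i$

$$-\partial\Gamma_i/\partial u_j=\pi(x_j=1\mid x_i=1)-\pi(x_j=1\mid x_i=0),\tag{3}$$

where $\pi\propto\psi\prod_{l\ne i}q_l$. This vanishes if $p_j\in\{0,1\}$. Otherwise both conditional log-odds are within $|w|$ of the log-odds of $q_j$, so the two probabilities differ by at most $\tanh(|w|/2)$. □

Any MLN can be rewritten with positive-weight clauses without changing its distribution. The rewriting changes the factor graph, however, so we treat arbitrary formulas directly in a later section.

**Definition 3** A *history* is a finite sequence $p^0,p^1,\dots$ in $[0,1]$. For an integer $\tau\ge1$, it is *$\tau$-settled* if $|p^t-p^s|\le2^{1-s/\tau}$ whenever $s\le t$. A run is $\tau$-settled if the belief history of every atom is.

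The first $\tau$ steps are unconstrained, and the allowed movement then halves every $\tau$ steps. Different atoms may have unrelated histories and limits.

Define $U^0=0$ and $U^{t+1}=\Gamma(p^t,U^t)$, so that $U^t$ is a function of $k$ histories of length $t$. All groundings of $F$ share this function. The algorithm in Table 1 stores only the histories of the atoms. It approximates $U^t$ by a sum of products, and sums each product over the groundings by counting.

**Table 1: Belief propagation by separable expansion.**

```
function SBP(M, C, E, τ, b, T)
  ĥ[a,0] ← λ[a] for each unknown atom a
  for t ← 1 to T
    for each unknown atom a
      append the rounded belief given by ĥ[a,t−1] to the history of a
      if that history is not 2τ-settled then fail
      ĥ[a,t] ← λ[a]
    for each formula F and position i
      expand the ith coordinate of U^t as Σ_r γ_r Π_j φ_rj    (Lemma 3)
      for each term r
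        for all unknown a at once, compute                    (Lemma 4)
          s[a] ← Σ over f with a(f,i) = a of Π_j φ_rj(history of a(f,j))
        ĥ[a,t] ← ĥ[a,t] + γ_r s[a] for each unknown a
  return ĥ
```

**Theorem 1** Fix a forgetful MLN. Let $\mathbf C$ and $\mathbf E$ be arbitrary, and let $\tau\ge1$, $b\ge\log_2N$ and $T\le\tau b$ be integers. There is a bound

$$R=2^{O(\tau+\sqrt{\tau b})}$$

for which the following hold.

1. SBP makes at most $R$ count queries and uses at most $NR$ additional time.
2. If it returns, there is a $2^{-b}$-run whose log-odds are within $2^{-b}$ of the returned values, at every unknown atom and every $t\le T$.
3. It returns whenever every $2^{-b}$-run of length $T$ is $\tau$-settled.

In particular, $R=N^{o(1)}$ when $b=O(\log N)$ and $\tau=o(\log N)$.

The proof uses three lemmas. The first gives $U^t$ a radius of analyticity that does not shrink with $t$.

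**Lemma 2** For a forgetful formula there is $\delta\in(0,1]$ such that, for every $t$, the function $U^t$ is holomorphic and bounded by $W+1$ on the closed complex $\delta$-neighborhood of every point of $[0,1]^{kt}$.

*Proof.* On the compact set $[0,1]^k\times[-W,W]^k$, every denominator and every argument of a logarithm in $\Gamma$ is positive. So $\Gamma$ is holomorphic on a closed complex $r$-neighborhood of this set, for some $r\le1$. Let $\rho_1=(1+\rho)/2$. After shrinking $r$, we have $\|\partial_u\Gamma\|\le\rho_1$ and $\|\partial_p\Gamma\|\le K$ on that neighborhood, for some $K\ge1$. Choose a positive rational $\delta\le(1-\rho_1)r/K$.

Let $\tilde p$ be within $\delta$ of a real point $p$, and let $\tilde U^s$ and $U^s$ be the corresponding messages. If $\|\tilde U^s-U^s\|\le r$, the next step is defined and holomorphic, and

$$\|\tilde U^{s+1}-U^{s+1}\|\le\rho_1r+K\delta\le r .$$

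The claim follows by induction on $s$. □

**Lemma 3** For a forgetful formula, a position $i$ and positive integers $t,\tau,B$, there is an expression

$$\sum_{r=1}^{R_0}\gamma_r\prod_{j=1}^k\varphi_{rj}(p_j^0,\dots,p_j^{t-1}),\qquad R_0=2^{O(\tau+\sqrt{\tau B})},$$

that is within $2^{-B}$ of $U_i^t$ whenever all $k$ histories are $\tau$-settled. It has $|\gamma_r|=O(1)$, and $|\varphi_{rj}|\le1$ on $\tau$-settled histories. It can be constructed in time $t^{O(1)}2^{O(\tau+\sqrt{\tau B})}$, and each $\varphi_{rj}$ can be evaluated in time polynomial in $\tau$, $B$ and the size of its argument.

*Proof.* We change coordinates, truncate the Taylor series, and count the remaining terms.

*Coordinates.* Take $\delta$ from Lemma 2. Fix an integer $J$ with $2^{2-J}\le\delta/2$, and put $s_0=2J\tau$. We encode a $\tau$-settled history by numbers $\xi_s\in[-1,1]$, each with a *level* $\ell(s)$.

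- For $s\le s_0$, let $c^s$ be a nearest point to $p^s$ in a fixed finite rational grid in $[0,1]$, fine enough that $|p^s-c^s|\le\delta/4$. Break ties by a fixed rule. Put $\xi_s=4(p^s-c^s)/\delta$ and $\ell(s)=1$. Call the sequence $(c^s)$ the *cell* of the history.
- For $2l\tau<s\le2(l+1)\tau$ with $l\ge J$, put $\xi_s=2^{2l-1}(p^s-p^{2l\tau})$ and $\ell(s)=l$.

There are $2^{O(\tau)}$ cells. Given the cell, the history is an affine function of $\xi$.

Now let $\xi$ be complex with $|\xi_s|\le2^{\ell(s)}$. For $s\le s_0$ we get $|p^s-c^s|\le\delta/2$. For $s>s_0$, the difference $p^s-p^{s_0}$ is a sum of at most one increment from each level $l\ge J$, so

$$|p^s-c^{s_0}|\le\delta/2+\sum_{l\ge J}2^{1-l}\le\delta .$$

The history therefore stays within $\delta$ of the real history $(c^0,\dots,c^{s_0},c^{s_0},\dots)$.

*Truncation.* Fix a cell for each of the $k$ histories. By Lemma 2, $U_i^t$ is holomorphic and bounded by $W+1$ on the polydisc $|\xi_{j,s}|\le2^{\ell(s)}$. For a multi-index $\alpha$ let $[\alpha]=\sum_{j,s}\ell(s)\alpha_{j,s}$. By Cauchy's estimate, the coefficient of $\xi^\alpha$ has modulus at most $(W+1)2^{-[\alpha]}$.

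Each level contains at most $m=k(s_0+1)=O(\tau)$ variables. So for every $\beta>0$,

$$\sum_\alpha2^{-\beta[\alpha]}\le\prod_{l\ge1}(1-2^{-\beta l})^{-m}\le\exp\Big(\frac{m\pi^2}{6\beta\ln2}\Big)\le2^{4m/\beta}.\tag{4}$$

The middle step bounds $\sum_l-\ln(1-2^{-\beta l})$ by the corresponding integral over $(0,\infty)$.

Keep the monomials with $[\alpha]\le D$. By (4) with $\beta=1/2$, the error for $|\xi_{j,s}|\le1$ is at most $(W+1)2^{8m-D/2}$. This is at most $2^{-B-1}$ for some $D=O(B+\tau)$.

*Number of terms.* By (4) with $\beta=2\sqrt{m/D}$, the number of monomials kept is at most

$$2^{\beta D+4m/\beta}=2^{4\sqrt{mD}}=2^{O(\tau+\sqrt{\tau B})}.$$

Take one term for each tuple of cells and each monomial kept. Its $j$th factor is the indicator that history $j$ lies in the chosen cell, times the part of the monomial in the variables $\xi_{j,s}$.

*Construction.* The multi-indices kept form a downward closed set, so power series truncated to them form a ring. For each tuple of cells, run the $t$ steps of the recursion in this ring. A step uses $O(1)$ sums, products, exponentials, logarithms and reciprocals. The constant terms are those of the real recursion at the cell center, so they are bounded, and bounded away from zero where needed. Each of the last three operations is a polynomial of degree at most $D$ in the nonconstant part of its argument.

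The exact coefficients of every $U^s$ are bounded by Cauchy's estimate. One step therefore magnifies small rounding errors by at most $2^{\mathrm{poly}(B,\tau)}$. Working with $\mathrm{poly}(t,B,\tau)$ bits makes the total error in the coefficients at most $2^{-B-1}$. □

Call a grounding of a clause *dead* if it has an unlisted atom in a negative literal. Such a grounding is satisfied by the evidence, and (2) gives zero for all its messages to unknown atoms. All other groundings, including all groundings of non-clausal formulas, are *live*.

**Lemma 4** Let $\varphi_1,\dots,\varphi_k$ map atoms to $[-1,1]$, and let each be constant on unlisted atoms. For $B\ge\log_2N$, the sums

$$\sum_{f\text{ live}:\ a(f,i)=a}\ \prod_j\varphi_j(a(f,j))$$

for all listed $a$ can be computed to within $2^{-B}$ with $O(B^k)$ count queries and $NB^{O(1)}$ additional time. So can the sum over all live $f$.

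*Proof.* At the negative literals of a clause, reset $\varphi_j$ to zero on unlisted atoms. This removes exactly the dead groundings. Round all values to $B+O(\log N)$ bits, which suffices because there are $N^{O(1)}$ groundings.

Write $\varphi_j$ as a constant plus a function supported on listed atoms, and split the latter by sign and binary digit. This expresses $\varphi_j$ as a linear combination of $O(B)$ indicators of sets allowed by Definition 1. Expanding the product gives $O(B^k)$ count queries.

For the sums at position $i$, first reset $\varphi_i$ to zero on unlisted atoms, so that position $i$ is never a wildcard. For the total, add up the answers at any non-wildcard position. If there is none, the count is the number of groundings of $F$. □

*Proof of Theorem 1.* Let $\varepsilon=2^{-b}$ and $\eta=\varepsilon/(4K)$, with $K$ as in Lemma 2 for all formulas. Let $\hat p^t$ be the stored beliefs, rounded to within $\eta$. Define messages, which the algorithm never stores, by

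$$u^0_f=0,\qquad u_f^{t+1}=\Gamma(\hat p_f^t,u_f^t).$$

Thus $u_f^t$ is $U^t$ applied to the stored histories. Let $h^t$ and $p^t$ be obtained from $u^t$ by (1).

As long as the algorithm has not failed, Lemma 3 applies with $2\tau$ in place of $\tau$. Use it with $B=b+O(\log N)=O(b)$, and evaluate each term by Lemma 4 to $O(b+\log R_0)$ bits. Since there are $N^{O(1)}$ edges, this gives $|\hat h_a^t-h_a^t|\le\eta$. Factors polynomial in $T$, $b$ and $\tau$ are absorbed in $R$, which proves part 1.

It follows that $|\hat p^t_a-p^t_a|\le2\eta$, and so

$$\|u_f^{t+1}-\Gamma(p_f^t,u_f^t)\|\le2K\eta\le\varepsilon .$$

Hence $u$ is an $\varepsilon$-run, which proves part 2.

For part 3, the run built so far extends to length $T$ by exact BP steps, so it is $\tau$-settled. For $s\le t\le T\le\tau b$ we have $\varepsilon\le2^{-s/\tau}$, and therefore

$$|\hat p_a^t-\hat p_a^s|\le\min\{1,\ 2^{1-s/\tau}+4\eta\}\le\min\{1,\ 2^{2-s/\tau}\}\le2^{1-s/(2\tau)}.$$

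The test in Table 1 never fails. □

Theorem 1 assumes convergence in the presence of rounding. At a higher cost, it is enough to assume convergence of exact BP.

**Corollary 1** Fix a forgetful MLN. Suppose that exact BP has limiting beliefs $p^\infty$ with $|p_a^t-p_a^\infty|\le2^{-t/\tau}$ for all $a$ and $t$. Given $\tau$ and $l\ge1$, we can compute $p^\infty$ to within $2^{-l}$ with $R=2^{O(\tau\sqrt{l\log N})}$ count queries and $NR$ additional time.

*Proof.* Let $T=\tau(l+1)$. One BP iteration is $N^{O(1)}$-Lipschitz in the messages. So for some $b=O(T\log N)$, every $2^{-b}$-run has beliefs within $2^{-T-2}$ of the exact ones up to time $T$. Every such run is then $2\tau$-settled. Apply Theorem 1 and output the beliefs at time $T$. □

Weights are sometimes scaled down as the domain grows. In that case convergence is not needed.

**Corollary 2** Fix the formulas, and let the weights be bounded rationals of $O(\log N)$ bits that depend on $N$. Suppose that the weights of formulas with more than one atom occurrence tend to zero, at any rate. For $b=O(\log N)$ and any $T$, the log-odds of some $2^{-b}$-run of length $T$ can be computed to within $2^{-b}$ with $TN^{o(1)}$ count queries and $TN^{1+o(1)}$ additional time.

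*Proof.* By Lemma 1, $\rho=o(1)$. The constants in Lemmas 2 and 3 are uniform for $|w|\le W$ and $\rho\le1/2$. Restarting the recursion from zero at time $t-l$ changes $U^t$ by at most $W\rho^l$. For $B=O(\log N)$, this is below $2^{-B}$ for some $l=o(\log N)$. Every history of length at most $l$ is $l$-settled. Repeat the proof of Theorem 1, keeping only the last $l$ beliefs of each atom and dropping the test. □

The count queries cannot be avoided.

**Proposition 1** Let $\mathbf M$ consist of one clause, with distinct predicates and weight $w>0$. Any count query reduces to at most $k2^{k-1}$ computations of the log-odds after one BP iteration, at $O(\log N)$ bits of precision, on inputs of size at most $N$.

*Proof.* Fix an output position $i$ and make the atoms of $S_i$ unknown. At each other negative literal make the atoms of $S_j$ true, so that the literal is false exactly on $S_j$. At each other positive literal make the atoms of a set $S'_j$ true, so that the literal is false exactly off $S'_j$. After one iteration, $h_a$ is $\pm w$ times the number of groundings through $a$ whose other literals are all false, and rounding recovers this number. At a positive literal, a wildcard is the case $S_j'=\emptyset$, and membership in $S_j$ is the difference between the cases $S_j'=\emptyset$ and $S_j'=S_j$. □

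## Optimality of the Convergence Threshold

We use the Strong Exponential Time Hypothesis (SETH) of Impagliazzo and Paturi (2001). With the sparsification lemma (Impagliazzo, Paturi, & Zane 2001), it implies the following. For every $\eta'>0$ there is $\Delta$ such that satisfiability of CNF formulas with $\nu$ variables and at most $\Delta\nu$ clauses cannot be decided in time $O(2^{(1-\eta')\nu})$.

**Theorem 2** For every integer $c\ge2$ there is a forgetful MLN $\mathbf M_c$, with a distinguished atom $S_1$, whose count queries take time $N(\log N)^{O(1)}$ and which has the following property under SETH. For every $\eta>0$ there is a constant $C$ such that no algorithm solves the promise problem below in time $O(N^{c-\eta})$.

Let $\tau=b=\lceil C\log_2N\rceil$. The input has no soft evidence, its ground network has at most $CN^c\log^3N$ factors, and all its $2^{-b}$-runs of length $\tau b$ are $\tau$-settled. At all times $t\ge\tau$, either all these runs have belief above $0.99$ in $S_1$, or all have belief below $0.01$. Decide which.

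Ground BP solves this problem in time $N^c(\log N)^{O(1)}$. So at logarithmic halving time grounding can be essentially optimal, even when counting is easy and only one limiting belief is wanted.

The reduction splits a truth assignment into $c$ blocks, as in Williams (2005). Each ground factor tests one assignment, one clause per iteration, and remembers the result in its own messages. Sign patterns make these messages cancel in the beliefs until the last clause. They also stop rounding errors from growing.

*Proof.* We construct the instance and then follow an arbitrary run through three stages. Throughout, $\nu$ is large.

*Construction.* Take a CNF formula with $O(\nu)$ clauses. Add between $1$ and $c$ unused variables, so that $c$ divides $\nu$ and the number $\#_0$ of satisfying assignments is even. Introduce a further variable $\beta$. Replace each clause $G$ by $\beta\vee G$, and add $\neg\beta\vee\neg v$ for each of the $\nu$ variables $v$. The new formula has $\#_0$ solutions with $\beta=0$ and exactly one with $\beta=1$. Thus $\#_0-1$ is nonzero, and is positive iff the original formula is satisfiable. By repeating clauses, make their number $d$ odd and at least 3.

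Split the $\nu$ variables into $c$ equal blocks and let $n=2^{\nu/c}$, so that $d=O(\log n)$. The logical variables are as follows.

- $x_1,\dots,x_c$ range over the $n$ assignments to their blocks.
- $z=(\zeta,\beta)$, where $\zeta$ ranges over a space $\mathbb F_2^e$ of size $m$ with $d<m\le2d$.
- $r$ and $r'$ range over $\{0,\dots,d+2\}$.

There are $L=2mn^c$ tuples $y=(z,x_1,\dots,x_c)$.

Choose vectors $a_0=a_d=0$ and distinct nonzero $a_1,\dots,a_{d-1}$ in $\mathbb F_2^e$. Let $\sigma_r(z)=(-1)^{\zeta\cdot(a_{r-1}+a_r)}$, with an extra factor $(-1)^\beta$ when $r=d$. Then $\prod_{i=1}^d\sigma_i(z)=(-1)^\beta$, and

$$\sum_\zeta\prod_{i=s+1}^r\sigma_i(\zeta,\beta)=0\quad\text{for }0\le s<r\le d,\ (s,r)\ne(0,d).\tag{5}$$

The *control atoms* are $A_0(z)$, $A_1(x_1),\dots,A_c(x_c)$ and $P(z)$. We define truth assignments to them, called columns. In column $0$ all are false, and in column $d+1$ all are true. In column $r$ with $1\le r\le d$:

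- $A_i(x_i)$ is true iff $x_i$ satisfies clause $r$;
- $A_0(z)$ is true iff $\beta$ satisfies clause $r$;
- $P(z)$ is true iff $\sigma_r(z)=1$.

Table 2 shows the MLN. Every formula except the two pulse clauses is grounded over all the variables of $y$. To arrange this, add to each clause a negated, always true unary atom for every variable of $y$ that it lacks.

**Table 2: The MLN $\mathbf M_c$.** Here $\Lambda=4c+11$, and $B(v)$ ranges over the $c+2$ control predicates.

| Role | Formula | Weight |
|---|---|---|
| main | $(A_0(z)\vee A_1(x_1)\vee\dots\vee A_c(x_c))\wedge(P(z)\Leftrightarrow(S_1\Leftrightarrow S_2))$ | $w=1/(c+3)$ |
| clock | $\mathtt{Go}(r)$ | $3\Lambda$ |
| clock | $\mathtt{Go}(r)\Rightarrow\mathtt{On}(r)$ | $2\Lambda$ |
| clock | $\neg\mathtt{On}(r)$ | $\Lambda$ |
| clock | $\mathtt{Next}(r,r')\wedge\mathtt{On}(r)\Rightarrow\mathtt{On}(r')$ | $2\Lambda$ |
| driver | $\mathtt{Up}_B(v,r)\wedge\mathtt{On}(r)\Rightarrow B(v)$ | $4$ |
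| driver | $\mathtt{Down}_B(v,r)\wedge\mathtt{On}(r)\Rightarrow\neg B(v)$ | $4$ |
| driver | $\neg B(v)$ | $2$ |
| pulse | $\mathtt{On}(1)\Rightarrow S_j$, for $j=1,2$ | $1$ |
| pulse | $\mathtt{On}(2)\Rightarrow\neg S_j$, for $j=1,2$ | $1$ |

In the evidence, $\mathtt{Next}$ is the successor relation. The atom $\mathtt{Up}_B(v,r)$ is true iff $1\le r\le d+1$ and $B(v)$ changes from false to true between columns $r-1$ and $r$. The predicate $\mathtt{Down}_B$ marks the opposite changes. The atom $\mathtt{On}(0)$ is true and $\mathtt{On}(d+2)$ is false. The other $\mathtt{On}$ atoms, the $\mathtt{Go}$ atoms, the controls, $S_1$ and $S_2$ are unknown.

The MLN is forgetful by Lemma 1, since the main formula has $c+4$ atoms and the rest are positive-weight clauses. Each formula has at most one binary atom, and its other atoms have at most one argument. Count queries therefore take near-linear time. We have $n\le N=O(n\log n)$, and there are $O(Ld^2)=O(n^c\log^3n)$ factors.

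Let $\theta=\tanh(w/2)$. Take $C$ large enough that $\varepsilon=2^{-b}\le\theta^d(Ld)^{-5}$, and fix any $\varepsilon$-run. In each iteration the errors entering one atom total $o(1)$. Call an atom *true* or *false* at time $t$ if its log-odds is at least $n$ or at most $-n$. Its messages to factors are then within $e^{-\Omega(n)}=o(\varepsilon)$ of that truth value. Since (2) is Lipschitz in the $q_j$, we may treat the atom as having that value, at a cost of $O(\varepsilon)$ per message.

*The clock and the controls.* We claim that at every time $t\ge1$:

1. every $\mathtt{Go}(r)$ is true;
2. $\mathtt{On}(r)$ is true for $r\le\min(t,d+1)$ and false otherwise;
3. the controls show column $\min(t-1,d+1)$.

The log-odds of $\mathtt{Go}(r)$ is always at least $(3\Lambda-2\Lambda)L-o(1)$, which gives claim 1.

The driver and pulse clauses contribute at most $(4c+8+o(1))L$ in absolute value to $\mathtt{On}(r)$. At $t=1$, a clause with two unknown atoms sends messages of size less than $\ln2$. So the log-odds of $\mathtt{On}(1)$, divided by $L$, is at least $\Lambda-\ln2-(4c+8)-o(1)>1$. For $r\ge2$ it is at most $-\Lambda+2\ln2+(4c+8)+o(1)<-1$. At later times the clock clauses contribute $L$ times

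$$\Lambda+2\Lambda\,\mathbf 1[\mathtt{On}(r-1)]-2\Lambda\,\mathbf 1[\neg\mathtt{On}(r+1)]+o(1),$$

evaluated at the previous time. Up to $o(1)$, this is at least $\Lambda$ if the predecessor was true, and is $-\Lambda$ if both neighbors were false. Claim 2 follows by induction.

A control atom lies in $\mu\ge n$ main factors, and each of its driver clauses is repeated the same number $\mu$ of times. The main factors contribute at most $\mu/5+o(1)$. The atom has exactly one more $\mathtt{Up}$ than $\mathtt{Down}$, so at $t=1$ the drivers contribute less than $(\ln2-2)\mu+o(1)$, and it is false. Later, if the last true $\mathtt{On}$ atom at the previous time was $\mathtt{On}(r)$, the drivers contribute $(4\chi-2)\mu+o(1)$, where $\chi\in\{0,1\}$ is the atom's value in column $r$. This gives claim 3.

*The signal.* Let $v^r_{y,j}$ be the message from main factor $y$ to $S_j$ at time $r+2$, and let $H_j^r$ be the log-odds of $S_j$ at that time. Let $\phi_r(y)\in\{0,1\}$ indicate that the assignment $(\beta,x_1,\dots,x_c)$ satisfies clause $r$. It does not depend on $\zeta$. For $r>d$ put $\phi_r=\sigma_r=1$.

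Let $g(h)=2\operatorname{artanh}(\theta\tanh(h/2))$. This function is odd, is concave on $[0,\infty)$, and has $0<g'<1$ and bounded second derivative. By claims 2 and 3, $v^0_{y,j}=O(\varepsilon)$, and with $j'=3-j$,

$$v^r_{y,j}=\phi_r(y)\sigma_r(z)\,g(H^{r-1}_{j'}-v^{r-1}_{y,j'})+O(\varepsilon)\qquad(r\ge1),\tag{6}$$

$$H_j^r=\mathbf 1[r=0]+\sum_yv^r_{y,j}+O(\varepsilon).\tag{7}$$

Without the error terms, the solution has $\bar v^0=0$ and $\bar H^0=1$. Induction using (5) gives, for $1\le r\le d$,

$$\bar v_y^r=(-1)^{r-1}g^{\circ r}(1)\prod_{i=1}^r\phi_i(y)\sigma_i(z),$$

and $\bar H^r=0$ for $1\le r<d$. At the last clause,

$$\bar H^d=m(\#_0-1)\gamma,\qquad\text{where }\gamma=g^{\circ d}(1)\in[0.9\,\theta^d,\,1].$$

Let $e^r=v^r-\bar v^r$ and $E^r=H^r-\bar H^r$. Taylor's theorem applied to (6) gives

$$e^r_{y,j}=\sigma_r(z)\kappa_r(y)\,(E_{j'}^{r-1}-e^{r-1}_{y,j'})+\varrho^r_{y,j},$$

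where $\kappa_r(y)=\phi_r(y)\,g'(\bar H^{r-1}-\bar v_y^{r-1})\in[0,1]$. The remainder satisfies $\|\varrho^r\|\le C_0\big(\varepsilon+(\|E^{r-1}\|+\|e^{r-1}\|)^2\big)$ for a constant $C_0$. Put $\varrho^0=e^0$, and take $C_0$ large enough that $\|\varrho^0\|\le C_0\varepsilon$.

The factor $\kappa_r(y)$ does not depend on $\zeta$. For $r=1$ this holds because $\bar v^0=0$. For $2\le r\le d$ it holds because $\bar H^{r-1}=0$, $g'$ is even, and $\zeta$ affects only the sign of $\bar v_y^{r-1}$.

Write $\Pi_{s,r}(y)=\prod_{i=s+1}^r\sigma_i(z)\kappa_i(y)$. Unrolling the recursion gives

$$e^r_{y,j}=\sum_{s<r}(-1)^{r-s-1}\Pi_{s,r}(y)E^s_{j_s}+\sum_{s\le r}(-1)^{r-s}\Pi_{s,r}(y)\varrho^s_{y,j_s},$$

where $j_s$ is $j$ or $j'$ according to the parity of $r-s$. For $r<d$, the first sum vanishes when summed over $y$, by (5).

Suppose that $r<d$ and $\|\varrho^s\|\le2C_0\varepsilon$ for all $s\le r$. Then $\|E^s\|=O(Ld\varepsilon)$ for $s\le r$, and $\|e^r\|=O(Ld^2\varepsilon)$, with constants independent of $r$. The square of the latter bound is $o(\varepsilon)$, so $\|\varrho^{r+1}\|\le2C_0\varepsilon$. By induction this holds up to $\varrho^d$. Hence $\|e^d\|$ and $\|E^d\|$ are $O(L^2d^2\varepsilon)=o(\gamma)$.

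Since $m\ge4$, all the numbers $H_j^d-v^d_{y,j}$ have the sign of $\#_0-1$ and size at least $\gamma$.

*Amplification.* Let $r\ge d$. Suppose that all the numbers $H_j^r-v_{y,j}^r$ have a common sign and size at least $h\ge\gamma$. By (6) and concavity, all messages $v^{r+1}_{y,j}$ have that sign and size at least $g(1)\min(h,1)-O(\varepsilon)$. By (7), all the numbers $H_j^{r+1}-v^{r+1}_{y,j}$ then have that sign and size at least $\tfrac12g(1)L\min(h,1)$.

After $O(d)$ further steps, $S_1$ and $S_2$ are therefore permanently true if the CNF formula is satisfiable, and permanently false otherwise. For large $C$ this happens before time $\tau$. From then on every belief stays within $e^{-n}\le2^{-b}$ of a fixed truth value. The run is thus $\tau$-settled up to time $\tau b$, and the promise holds.

We may assume $\eta<1$. An algorithm with running time $O(N^{c-\eta})$ would then decide satisfiability in time $2^{(1-\eta/c)\nu}\nu^{O(1)}$. Choosing $\Delta$ for $\eta'=\eta/(2c)$, and then $C$, contradicts SETH. □

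## Arbitrary Formulas

We now drop forgetfulness. Let $k$ bound the number of atom occurrences in a formula. *Damped BP* with step $\alpha$ replaces $\Gamma$ by $\Gamma^\alpha(p,u)=(1-\alpha)u+\alpha\Gamma(p,u)$, and its runs are defined accordingly.

For one factor, let

$$\Phi(p)=\min_\pi\ \Big\{\mathrm{KL}\Big(\pi\,\Big\|\,\bigotimes_j\mathrm{Bernoulli}(p_j)\Big)-\mathbb E_\pi\ln\psi\Big\},$$

where $\pi$ ranges over distributions on $\{0,1\}^k$ with marginals $p$. The Bethe free energy (Yedidia, Freeman, & Weiss 2005), minimized over the factor beliefs, is

$$\mathcal B(p)=\sum_f\Phi(p_f)+\sum_{a\text{ unknown}}\big(p_a\ln p_a+(1-p_a)\ln(1-p_a)-\lambda_ap_a\big).$$

Its stationary points are the beliefs of the BP fixed points, as (8) below also shows.

**Theorem 3** Fix any MLN with finite weights. Let $\mathbf C$ and $\mathbf E$ be arbitrary, and let $b\ge\log_2N$.

1. Given $b$-bit beliefs $p_a\in(0,1)$, we can compute $\nabla\mathcal B(p)$ to within $2^{-b}$ with $O(b^{2k})$ count queries and $Nb^{O(1)}$ additional time. The same holds for $\mathcal B(p)$, up to an additive constant independent of $p$.
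2. For damped BP with a fixed rational step $0<\alpha\le1/k$, parts 1–3 of Theorem 1 hold with $R=2^{O(\tau^2+\sqrt{\tau b})}$. This is $N^{o(1)}$ when $b=O(\log N)$ and $\tau=o(\sqrt{\log N})$.

Part 1 bounds the cost of one step of any gradient method for $\mathcal B$. It does not bound the number of steps.

*Proof.* We first study one factor with fixed beliefs $p\in[0,1]^k$. Write $p_j(1)=p_j$ and $p_j(0)=1-p_j$. Let $I=\{i:0<p_i<1\}$ and

$$\Psi(p,u)=\ln\sum_x\psi(x)\prod_jp_j(x_j)\,e^{u_j(p_j-x_j)}.$$

Neither $\Psi$ nor $\Gamma$ depends on $u_j$ for $j\notin I$. As a function of $u_I$, $\Psi$ is strictly convex, and it tends to infinity with $\|u_I\|$ because $p_I$ is interior to its cube.

Let $\pi$ be the distribution proportional to the summands. For $i\in I$, the derivative $\partial\Psi/\partial u_i=p_i-\pi(x_i=1)$ vanishes iff $u_i=\Gamma_i(p,u)$. So $\Gamma_i$ minimizes $\Psi$ in coordinate $i$, and the equation $u=\Gamma(p,u)$ has a unique solution $V(p)$.

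By (3), the Jacobian of $u-\Gamma(p,u)$ with respect to $u$ is block triangular. Its block outside $I$ is the identity. Its block on $I$ has entries $\mathrm{Cov}_\pi(x_i,x_j)/\mathrm{Var}_\pi(x_i)$, and so is similar to a positive definite correlation matrix. All eigenvalues of the Jacobian therefore lie in $(0,k]$.

*Part 1.* By the analytic implicit function theorem and uniqueness, $V$ extends holomorphically near every point of the closed cube. By convex duality $\Phi(p)=-\Psi(p,V(p))$, so $\Phi$ does too. Differentiating, and using $\pi(x_i=1)=p_i$ at $V(p)$, gives $\partial\Phi/\partial p_i=-V_i(p)$ for $i\in I$. Hence

$$\frac{\partial\mathcal B}{\partial p_a}=\ln\frac{p_a}{1-p_a}-\lambda_a-\sum_{(f,i):\,a(f,i)=a}V_i(p_f).\tag{8}$$

By compactness, $V$ and $\Phi$ are holomorphic and uniformly bounded on polydiscs of a common radius about all points of the cube. Cut $[0,1]$ into a constant number of sufficiently short intervals. On each product of intervals, a Taylor polynomial of degree $O(b)$ has error $2^{-b}N^{-O(1)}$, for any desired constant in the exponent. Its coefficients can be found in time $b^{O(1)}$ by Newton's method on truncated series.

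This gives $O(b^k)$ products, each of which Lemma 4 sums with $O(b^k)$ queries. A dead grounding has $\Phi=-w$ and contributes nothing to (8).

*Part 2.* Keep $p$ fixed. Since $\alpha\le1/k$, the point $\Gamma^\alpha(p,u)$ is a convex combination of $u$ and the points obtained from $u$ by replacing one coordinate $u_i$ with $\Gamma_i(p,u)$. So the damped step strictly decreases $\Psi$ unless $u_I=V_I(p)$. It also preserves $[-W,W]^k$. Along every orbit in this box, $u_I$ therefore converges to $V_I(p)$, and then $u$ converges to $V(p)$. At $V(p)$ the eigenvalues of $\partial_u\Gamma^\alpha$ lie in $[0,1)$. Hence the derivative of the $l$th iterate tends to zero along every orbit.

Each $(p,u)$ thus has a neighborhood on which some iterate has derivative of norm below $1/2$. Take a finite subcover of $[0,1]^k\times[-W,W]^k$ and concatenate these iterates. This gives a constant $l$ such that the $l$th iterate has derivative of norm at most $1/4$ on the whole set.

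Now view $l$ consecutive steps as one map of $u$ and of $l$ belief vectors. Consider a small complex $r$-neighborhood of the set where the belief vectors are equal points of the cube and $u\in[-W,W]^k$. There the map and its intermediate steps are holomorphic and bounded, its $u$-derivative has norm at most $1/2$, and its derivative in the beliefs is bounded. The induction of Lemma 2, applied to blocks of $l$ steps, gives a constant $\delta>0$ with the following property. Suppose that the real histories are constant from time $s_0$ on. If the messages at time $s_0$ are perturbed by at most $r$, and the beliefs from time $s_0$ on by at most $\delta$, then all later messages are holomorphic and bounded by a constant.

The reference histories in Lemma 3 are constant from time $s_0=O(\tau)$ on. Each earlier step magnifies a small perturbation by at most a constant. So the perturbation of the messages at time $s_0$ is at most $r$, provided that the beliefs up to then are perturbed by at most $\delta'=\delta\,2^{-O(\tau)}$.

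In Lemma 3, use $\delta'$ in place of $\delta$ for the grid and for the coordinates with $s\le s_0$. The number of cells becomes $2^{O(\tau^2)}$, and the rest of that proof is unchanged. So is the proof of Theorem 1. □

## Applications

We work out the bounds for rules of the three kinds that Singla and Domingos (2008) study. These are asymptotic consequences, and we have run no experiments. Below, $n$ is the number of constants and $\omega<2.38$ is the exponent of matrix multiplication. We assume positive weights, $b=O(\log n)$, and the convergence condition of Theorem 1 with $\tau=o(\log n)$. The evidence is otherwise arbitrary.

### Entity Resolution

The rule $\mathtt{Same}(x,y)\wedge\mathtt{Same}(y,z)\Rightarrow\mathtt{Same}(x,z)$ has $n^3$ groundings. A count query takes three matrix products, so the whole run takes time $n^{\omega+o(1)}$. This holds even if every pair has a different prior, in which case no two $\mathtt{Same}$ atoms can be merged.

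### Link Prediction

A chain rule $\mathtt R_1(x_0,x_1)\wedge\dots\wedge\mathtt R_l(x_{l-1},x_l)\Rightarrow\mathtt R(x_0,x_l)$ has $n^{l+1}$ groundings. Its count queries are again matrix products, so the run takes time $n^{\omega+o(1)}$ for every fixed $l$.

If a Horn rule has an acyclic body, and one body atom contains all the variables of the head, two passes over a join tree answer a count query (Yannakakis 1981). The run then takes time $N^{1+o(1)}$.

### Social Networks

In the Friends & Smokers model, $\mathtt{Friends}(x,y)$ is unknown except on a set $E$ of observed pairs. Each such atom occurs in its unit clause and in one other ground clause, so it can be summed out. This leaves one factor on $\mathtt{Smokes}(x)$ and $\mathtt{Smokes}(y)$ for each ordered pair, with one of three tables.

Lemmas 2 and 3 and the second bound of Lemma 1 hold for any positive table, with $|w|$ replaced by $\ln(\max\psi/\min\psi)$. These two-atom factors are therefore forgetful. A product is summed over the unobserved pairs by summing over all pairs and subtracting the observed ones. BP on this network of $n^2$ factors thus takes time $(n+|E|)^{1+o(1)}$.

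## Conclusion and Future Work

For forgetful MLNs, which include all positive-weight clauses, BP with halving time $o(\log N)$ and logarithmic precision costs at most an $N^{o(1)}$ factor more than counting groundings, whatever symmetry the evidence destroys. Under SETH this fails at halving time $O(\log N)$. For all finite-weight MLNs, the Bethe free energy and its gradient reduce to counting with polylogarithmic overhead at that precision.

The method complements merging, which remains faster when the lifted network is very small. Our constants grow with the weights and the lengths of the formulas, and hard clauses are not covered. Open problems include: undamped BP for formulas that are not forgetful; replacing $\tau^2$ by $\tau$ in Theorem 3; a lower bound that uses clauses only; and choosing the expansion adaptively so that the method becomes practical.

## References

Alman, J., and Song, Z. 2023. Fast attention requires bounded entries. In *Proc. NeurIPS-23*.

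Cohen, A.; DeVore, R.; and Schwab, C. 2011. Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDEs. *Analysis and Applications* 9.

Donoho, D.; Maleki, A.; and Montanari, A. 2009. Message-passing algorithms for compressed sensing. *Proceedings of the National Academy of Sciences* 106.

Greengard, L., and Rokhlin, V. 1987. A fast algorithm for particle simulations. *Journal of Computational Physics* 73.

Griebel, M., and Oettershagen, J. 2016. On tensor product approximation of analytic functions. *Journal of Approximation Theory* 207.

Impagliazzo, R., and Paturi, R. 2001. On the complexity of k-SAT. *Journal of Computer and System Sciences* 62.

Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63.

Jaimovich, A.; Meshi, O.; and Friedman, N. 2007. Template based inference in symmetric relational Markov random fields. In *Proc. UAI-07*.

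Kersting, K.; Ahmadi, B.; and Natarajan, S. 2009. Counting belief propagation. In *Proc. UAI-09*.

Mooij, J., and Kappen, H. 2007. Sufficient conditions for convergence of the sum-product algorithm. *IEEE Transactions on Information Theory* 53.

Richardson, M., and Domingos, P. 2006. Markov logic networks. *Machine Learning* 62.

Singla, P., and Domingos, P. 2008. Lifted first-order belief propagation. In *Proc. AAAI-08*.

Singla, P.; Nath, A.; and Domingos, P. 2014. Approximate lifting techniques for belief propagation. In *Proc. AAAI-14*.

Van den Broeck, G., and Darwiche, A. 2013. On the complexity and approximation of binary evidence in lifted inference. In *Proc. NIPS-13*.

Venugopal, D.; Sarkhel, S.; and Gogate, V. 2015. Just count the satisfied groundings: Scalable local-search and sampling based inference in MLNs. In *Proc. AAAI-15*.

Welling, M., and Teh, Y. W. 2001. Belief optimization for binary networks: A stable alternative to loopy belief propagation. In *Proc. UAI-01*.

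Williams, R. 2005. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348.

Xu, W.; Wang, J.; Xie, L.; He, J.; Zhou, H.; Wang, T.; Wan, X.; Chen, J.; Qu, C.; and Chu, W. 2024. LogicMP: A neuro-symbolic approach for encoding first-order logic constraints. In *Proc. ICLR-24*. arXiv:2309.15458.

Yannakakis, M. 1981. Algorithms for acyclic database schemes. In *Proc. VLDB-81*.

Yedidia, J.; Freeman, W.; and Weiss, Y. 2005. Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Transactions on Information Theory* 51.
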